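# Worst-Case Exponential Amplification of False Data by Sequential Collision-Avoidance Filters Under Every Priority Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential safety filter lets $N$ agents correct their commands in turn, each solving a control barrier function (CBF) quadratic program (QP) against the agents ranked before it. Wang, Rajabinezhad, Panagou and Zuo apply such a filter, with a fixed ranking, to commands corrupted by unbounded false data. This paper determines how much a better ranking can achieve for fully actuated agents without input limits, in dimension at least two. With a common linear barrier gain, an order is feasible for all commands exactly when each agent lies outside the convex hull of its predecessors. If the input matrices are uniformly well conditioned and the best order is selected from the positions, the worst-case gain from commanded to applied velocity is $2^{\Theta(N)}$, against $O(\sqrt N)$ for the centralized QP. For large commands and two equally numerous agent types, this gain is $\Theta(\sqrt N)$ if the matrices $B_iB_i^\top$ are proportional, and exponential otherwise. Finally, for identical single integrators and arbitrary pairwise barrier gains, we construct a configuration and a small two-agent command that the centralized QP cancels, while each of the $N!$ orders either is infeasible or amplifies it by $2^{\Omega(\sqrt N)}$.

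## I. Introduction

Teams of aerial and ground vehicles commonly avoid collisions through a safety filter, which changes each command as little as the CBF constraints permit [2], [3]. When false data injection (FDI) corrupts the commands, the attacker controls the input of this filter. The filter must then remain feasible for arbitrary commands, and it should not turn a small injected signal into a large applied one.

There are two main ways to enforce the pairwise constraints. One is to solve a joint QP, as in barrier certificates [3] and contact models of crowds [4]. The other is to divide the constraints among the agents, for instance by priority. Priorities are classical in motion planning [5] and appear in hierarchical crowd models [6]. The safety-aware and attack-resilient (SAAR) controller of [1] processes heterogeneous followers by decreasing index, and its analysis takes the QPs to be solvable and their corrections to be bounded. More recently, [7] ranks vehicles by their time to reach a target. The paper [8] certifies feasibility at a given state and optimizes the division of the constraints. These works give no bound, as a function of $N$, on the amplification caused by sequential filtering. Amplification along a prescribed chain is familiar as string instability [9], but a filter is free to choose its chain.

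This paper asks how far the filter of [1] can be improved by choosing the order optimally. We consider fully actuated followers without input limits. The first three results assume a common barrier gain, and the contributions are as follows.

- The orders that are feasible for every command are characterized exactly (Theorem 1). The fixed order of [1] can fail with $n+2$ arbitrarily distant followers in $\mathbb R^n$.
- For uniformly well conditioned input matrices, the worst-case gain of the best position-based order is $2^{\Theta(N)}$ (Theorem 2).
- For large commands and two equally numerous types, that gain is $\Theta(\sqrt N)$ if their input metrics are proportional, and exponential otherwise (Theorem 3). Changing the order and the QP cost restores the square-root law (Corollary 1).
- For identical single integrators, a lower bound $2^{\Omega(\sqrt N)}$ holds for small commands even if the order is chosen after the attack is seen. It holds for all pairwise gains and sensing ranges (Theorem 4).

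The feasibility proof adapts the extension theorem for monotone sets [10], [11]. The constraints are perturbed expansive motions in the sense of [12], and the feasible orders are reversed convex shellings [13]. To our knowledge, the gain bounds and their constructions are new.

## II. Preliminaries and Problem Formulation

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\operatorname{Co}$ denotes the convex hull. The letters $c,C$ denote positive constants that do not depend on $N$ and may change between occurrences.

As in [1], the followers obey

$$\dot x_i=A_ix_i+B_iu_i,\qquad x_i\in\mathbb R^n,\quad i=1,\dots,N, \tag{1}$$

where $n\ge2$. The filter receives a command $\bar u_i$, which includes the attack, and returns $u_i$. The commanded and applied velocities are $\bar v_i=A_ix_i+B_i\bar u_i$ and $v_i=A_ix_i+B_iu_i$.

**Assumption 1.** The inputs are unconstrained, and $M_i=B_iB_i^\top$ satisfies $\underline\sigma I\preceq M_i\preceq\overline\sigma I$ with $\underline\sigma>0$. We put $\bar\kappa=\overline\sigma/\underline\sigma$.

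The matrices simulated in [1] satisfy these bounds. Under Assumption 1, an attack can give $\bar v_i$ any value.

We take the safe distance as the unit of length. A configuration $x$ is *safe* if $\|x_i-x_j\|\ge1$ for all $i\ne j$, and two followers *touch* if equality holds. The CBF constraint of [1], with gain $\delta_{ij}>0$, is

$$s_{ij}:=\langle x_i-x_j,\,v_i-v_j\rangle+\tfrac{\delta_{ij}}2\big(\|x_i-x_j\|^2-1\big)\ge0. \tag{2}$$

**Assumption 2.** All $\delta_{ij}$ equal one number $\delta$.

**Definition 1 (Sequential filter).** Let $\prec$ be a total order of the followers. In this order, follower $k$ minimizes $\|u_k-\bar u_k\|^2$ subject to $s_{kj}\ge0$ for all $j\prec k$. Equivalently,

$$v_k=\arg\min\big\{(v_k-\bar v_k)^\top M_k^{-1}(v_k-\bar v_k):\ s_{kj}\ge0\ \text{ for all } j\prec k\big\}. \tag{3}$$

The order in [1] is $N\prec N-1\prec\dots\prec1$. Since the constraints are affine, a feasible $v_k$ solves (3) if and only if

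$$v_k-\bar v_k=M_k\sum_{j\prec k}\mu_j(x_k-x_j),\qquad \mu_j\ge0,\quad \mu_js_{kj}=0. \tag{4}$$

**Definition 2 (Priority gain problem).** Let $G(x,\prec,U)$ be the supremum of $\max_k\|v_k\|$ over commands with $\max_k\|\bar v_k\|\le U$. Set $G=\infty$ if one of these commands makes a QP infeasible. The problem is to determine

$$\Gamma_N=\sup_{x\text{ safe}}\ \min_{\prec}\ \sup_{U>0}\frac{G(x,\prec,U)}U,\qquad \Gamma_N^\infty=\sup_{x\text{ safe}}\ \min_{\prec}\ \limsup_{U\to\infty}\frac{G(x,\prec,U)}U. \tag{5}$$

A lower bound on (5) applies to every rule that selects the order from the positions and the models. The asymptotic gain $\Gamma_N^\infty$ describes the response to unbounded attacks.

**Remark 1.** The centralized filter minimizes the sum of the costs in (3) subject to all constraints (2). It projects $\bar v$ onto a convex set that contains $0$. Hence it is always feasible, and $\max_k\|v_k\|\le\sqrt{\bar\kappa N}\,U$.

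## III. Main Results on the Gain of Sequential Filters

### A. Feasible orders

Let $\rho_k$ be the distance from $x_k$ to $\operatorname{Co}\{x_j:j\prec k\}$, with $\rho_k=\infty$ for the first follower. We call an order *outward* if every $\rho_k$ is positive.

Let $\lambda$ be a probability vector on the predecessors of $k$. Put $r_\lambda=x_k-\sum_j\lambda_jx_j$ and $v_\lambda=\sum_j\lambda_jv_j$. Every quadratic form $Q$ satisfies

$$\sum_j\lambda_jQ(z_k-z_j)=Q\Big(z_k-\sum_j\lambda_jz_j\Big)+\sum_{i<j}\lambda_i\lambda_jQ(z_i-z_j).$$

Taking $Q(x,v)=\langle x,v\rangle+\frac\delta2\|x\|^2$ gives, under Assumption 2,

$$\sum_j\lambda_js_{kj}=\sum_{i<j}\lambda_i\lambda_js_{ij}+\langle r_\lambda,v_k-v_\lambda\rangle+\frac\delta2\|r_\lambda\|^2-\frac\delta4\Big(1+\sum_j\lambda_j^2\Big). \tag{6}$$

**Lemma 1.** Given Assumption 2, suppose that the predecessors of $k$ satisfy their mutual constraints and that $0<\rho_k<\infty$. Then (3) has a feasible point $w+g_k$ with $w\in\operatorname{Co}\{v_j:j\prec k\}$ and $\|g_k\|=\delta/(2\rho_k)$.

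***Proof:*** Let $g_k$ have the stated norm and point to $x_k$ from the nearest point of the hull. Then $\langle r_\lambda,g_k\rangle\ge\delta/2$ for every $\lambda$. Let $F(\lambda,\lambda')$ be the left side of (6) at $v_k=v_{\lambda'}+g_k$. This function is affine in each argument, and (6) gives $F(\lambda,\lambda)\ge0$. By the minimax theorem, some $\lambda'$ satisfies $F(\lambda,\lambda')\ge0$ for all $\lambda$. Take $w=v_{\lambda'}$. ∎

**Theorem 1.** Given Assumptions 1 and 2, the sequential filter at a safe configuration is feasible for all commands if and only if the order is outward.

***Proof:*** Sufficiency follows from Lemma 1. For necessity, suppose that $\rho_k=0$. Among the simplices that have predecessors of $k$ as vertices and contain $x_k$, choose one, $T$, that is minimal under inclusion. It contains no other predecessor, since subdividing at such a point would give a smaller simplex.

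The vertices of $T$ are affinely independent. We can therefore assign their velocities one at a time so that $s_{ij}=0$ on every edge.

List the remaining predecessors by increasing distance from $T$, breaking ties by increasing norm. Each lies outside the hull of $T$ and the points listed before it. Indeed, the distance to $T$ is convex, so a convex representation could use only points at the same distance. Strict convexity of $\|\cdot\|^2$ excludes this. Lemma 1 now extends the velocities to all predecessors of $k$, with all mutual constraints satisfied.

Supply these velocities as commands. The filter passes them unchanged. If $\lambda$ is the vector of barycentric coordinates of $x_k$ in $T$, then (6) gives $\sum_j\lambda_js_{kj}<0$ for every $v_k$. Thus the QP of follower $k$ is infeasible. ∎

**Remark 2.** This failure occurs in the closed loop of [1]. Take $N=n+2$, and let the leaders rotate rigidly. Choose the graph weights so that the target of follower 1 is interior to a large simplex spanned by the other targets. Start the followers and their observers on these targets. The formation then rotates rigidly, with the filter inactive.

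The attack of Theorem 1 has a size bounded uniformly in time, so it eventually fits under any growing exponential envelope. When it is switched on, follower 1 has no feasible input. This persists under small perturbations: the earlier QPs have linearly independent normals, so their outputs are continuous, and the final inequality is strict. The simulation in [1] has $N=n+1=4$, where every order is outward for generic positions.

### B. The gain of the best order

**Lemma 2.** Let $\|\cdot\|_*$ be the Euclidean norm of velocities in a basis in which every cost matrix in (3) has condition number at most $\chi^2$. Put $\varrho=(\chi+\chi^{-1})/2$. If $w$ is feasible for follower $k$, then

$$\|v_k\|_*\le\varrho\|w\|_*+(1+\varrho)\|\bar v_k\|_*. \tag{7}$$

Suppose also that Assumption 2 holds and the order is outward. Put $U_*=\max_k\|\bar v_k\|_*$ and $D=\sum_k\|g_k\|_*$, with $g_k=0$ for the first follower. Then

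$$\max_k\|v_k\|_*\le\begin{cases}(1+\varrho)U_*\sum_{i=0}^{N-1}\varrho^i+\varrho^ND,&\chi\ge1,\\[2pt] \sqrt N\,U_*+D,&\chi=1.\end{cases} \tag{8}$$

***Proof:*** Let $H$ be the cost matrix in the given basis, and assume $z=v_k-\bar v_k\ne0$. Put $P=zz^\top H/(z^\top Hz)$. Optimality gives $z^\top H(w-v_k)\ge0$, so

$$v_k=(1-t)\bar v_k+t\big(Pw+(I-P)\bar v_k\big)\quad\text{for some }t\in(0,1].$$

The Kantorovich inequality [14], in the form $\|z\|_*\|Hz\|_*\le\varrho\,z^\top Hz$, gives $\|P\|_*\le\varrho$. This proves (7). If $\chi=1$, then $P$ is an orthogonal projection, and $\|v_k\|_*^2\le\|w\|_*^2+\|\bar v_k\|_*^2$.

Number the followers in priority order, and let $V_k=\max_{j\le k}\|v_j\|_*$. Lemma 1 supplies a feasible point of norm at most $V_{k-1}+\|g_k\|_*$. Induction gives both lines of (8). ∎

The next lemma restricts all outward orders at once.

**Lemma 3.** Let $z_1,\dots,z_K$ be the vertices of a convex polygon, in cyclic order, and let $Y_1,\dots,Y_K$ be finite nonempty sets in its plane. Place groups of followers at $Rz_q+Y_q$, with $R$ sufficiently large, and place any other followers arbitrarily. For every outward order there is a group $q$ with the following property. If $i,j$ belong to this group and $x_j-x_i$ is interior to the cone spanned by $z_q-z_{q-1}$ and $z_q-z_{q+1}$, then $i\prec j$.

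***Proof:*** Choose the group whose first member comes latest. Let $y,y'$ be the positions of the first members of the two adjacent groups. Both precede $i$. For large $R$, uniformly over the finitely many choices, $x_j-x_i$ is a positive combination of $x_i-y$ and $x_i-y'$. Hence $x_i\in\operatorname{Co}\{x_j,y,y'\}$, which excludes $j\prec i$. ∎

**Theorem 2.** Given Assumptions 1 and 2, for all sufficiently large $N$,

$$2^{cN}\le\Gamma_N\le2^{CN}.$$

The constants and the threshold on $N$ depend only on $n$ and $\bar\kappa$.

***Proof:*** *Upper bound.* For a unit vector $e$, put $\beta_{ij}=|\langle e,x_i-x_j\rangle|/\|x_i-x_j\|$. Call a pair *near* if its distance is below 2. By comparing volumes, there are at most $5^nN$ near pairs.

For uniformly random $e$, we have $\Pr(\beta_{ij}\le t)\le Ct$, and hence $\mathbb E\log(1/\beta_{ij})\le C$. A union bound and Markov's inequality give a direction $e$ with

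$$\min_{i\ne j}\beta_{ij}\ge c/N^2,\qquad \prod_{\text{near pairs}}\beta_{ij}\ge C^{-N}.$$

Order and number the followers by increasing $\langle e,x_i\rangle$. Then $\rho_k\ge c/N^2$, and (8) with the standard norm gives

$$G(x,\prec,U)\le C^N(U+\delta). \tag{9}$$

For small commands, first delete all constraints except the near ones. Let $\beta_k$ be the least $\beta_{kj}$ over the near predecessors of $k$, or 1 if there are none. The vector $(V_{k-1}/\beta_k)e$ is feasible in the reduced QP. The proof of (7) applies to that QP and gives $V_k+U\le(C/\beta_k)(V_{k-1}+U)$. Thus $V_N\le C_1^NU$ for a constant $C_1$.

If $C_1^NU\le\delta/4$, the deleted constraints hold automatically, so the reduced and full filters agree. Otherwise $\delta<4C_1^NU$, and (9) proves the bound.

*Lower bound: the configuration.* Write $\nu(\theta)=(\cos\theta,\sin\theta)$. For a small $\eta>0$, put $a=\pi/6+\eta$ and $b=\pi/2-2\eta$. We need angles

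$$a=\theta_1\ge\theta_2\ge\dots\ge\theta_\ell=-b,\qquad \theta_i-\theta_{i+1}\le\frac1{2\bar\kappa},\qquad \sum_i\sin\theta_i=0.$$

To obtain them, divide $[-b,a]$ into $\lceil5\bar\kappa\rceil$ equal parts. The division points are symmetric about a negative angle, so their sines have a negative sum. Insert one angle from $(-a,0]$ that makes the sum $-r\sin a$ for a positive integer $r$. Then insert $r$ more copies of $a$. The resulting $\ell$ is at most a number $\ell_0$ that depends only on $\bar\kappa$.

Starting at the origin, take the steps $\nu(\theta_1),\dots,\nu(\theta_\ell)$, and repeat this cell $m$ times. Add the mirror image of the path in the first axis, and put a follower at every vertex. The resulting *chain* has $m(2\ell-1)+1$ followers. We call its vertices on the axis *junctions* and its edges *links*.

Only linked followers touch, and the chain is safe. Indeed, height is concave along a cell, so every vertex other than a junction is more than $1/2$ from the axis. On either path, vertices $j\ge2$ steps apart are at distance at least $j\cos((a+b)/2)>1$.

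Take a regular $K$-gon with $\pi/K<2\eta$. Put a distant copy of the chain at each vertex, with its axis pointing outward. Place leftover followers far from all others. The cones in Lemma 3 have half-angle $\pi/2-\pi/K>b$. Hence every outward order processes all links of some copy in the forward direction. All other orders have infinite gain by Theorem 1.

*Lower bound: the attack.* Command the first junction of that copy to move along its axis at speed $U$. Give all other followers the command zero. We first solve the QPs with only the link constraints. The *signal* on a link with direction $\nu$ is the component along $\nu$ of its earlier follower's velocity.

A follower other than a junction that receives a signal $\xi>0$ has velocity $\xi M_k\nu/\langle\nu,M_k\nu\rangle$. The next direction $\nu'$ satisfies $\|\nu'-\nu\|\le1/(2\bar\kappa)$, so the next signal is at least $\xi/2$.

A junction receives signals $\xi_\pm>0$ along $\nu(\pm b)$. For small $\eta$,

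$$\langle\nu(b),M_k\nu(-b)\rangle\le-\underline\sigma+2\overline\sigma\cos b<0.$$

The Gram matrix of the two normals therefore has an entrywise positive inverse. By (4), both constraints are active. The velocity components in the plane of the chain are

$$\Big(\frac{\xi_++\xi_-}{2\cos b},\ \frac{\xi_+-\xi_-}{2\sin b}\Big).$$

Each outgoing signal is thus at least

$$\frac{\xi_++\xi_-}2\Big(\frac{\cos a}{\cos b}-\frac{\sin a}{\sin b}\Big).$$

Fix $\eta$ so small that the bracket is at least $2^{\ell_0}$. Every cell then at least doubles the smaller signal, and the last junction has speed at least $2^mU\cos a$.

These velocities are proportional to $U$. For small $U$, all constraints between followers that do not touch are slack. With all other followers at rest, the velocities therefore satisfy (4) for the full filter. Taking $m=\lfloor(N/K-1)/(2\ell-1)\rfloor$ completes the proof. ∎

### C. Large attacks and heterogeneity

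The attack in Theorem 2 is small and acts through touching followers. For large attacks, the deciding factor is heterogeneity.

**Theorem 3.** Given Assumptions 1 and 2, let $N\ge8$. Suppose that $\lfloor N/2\rfloor$ followers have $M_i=M$ and the others have $M_i=M'$. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $M^{-1}M'$, and put $\varrho=(\kappa^{1/4}+\kappa^{-1/4})/2$. With constants depending only on $M$ and $M'$,

$$c\sqrt N\le\Gamma_N^\infty\le C\sqrt N\quad\text{if }\kappa=1,\qquad\qquad c\,\varrho^{N/4}\le\Gamma_N^\infty\le C\varrho^{N}\quad\text{if }\kappa>1.$$

The lower bounds hold on configurations with arbitrarily large minimum separation.

***Proof:*** Put $\chi=\kappa^{1/4}$. Multiplying $M$ or $M'$ by a positive number does not change the filter. Expressing positions in one basis and velocities in its dual preserves the pairing in (2) and the form of (4). It changes norms by constant factors. By simultaneous diagonalization, we may therefore assume

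$$M=\operatorname{diag}(\chi_i),\quad M'=\operatorname{diag}(\chi_i^{-1}),\quad \chi_1=\chi,\quad \chi_2=\chi^{-1},\quad \chi^{-1}\le\chi_i\le\chi.$$

The terms of (2) containing $\delta$ keep their original values. An outward order always exists, for example the order of a generic linear function. The upper bounds follow from (8), since $D$ does not depend on $U$.

For the lower bounds, we work in the first two coordinates. A *relay* consists of positions $y_k$, velocities $w_k$ and commands $\bar w_k$, for $0\le k<m$, with these properties:

1. Every $w_k$ and every step $y_k-y_{k-1}$ lies in the open positive quadrant.
2. The number $\langle y_k-y_j,w_k-w_j\rangle$ is zero for $k=j+1$ and positive for $k>j+1$.
3. We have $w_0=\bar w_0$, and for $k\ge1$ the vector $w_k-\bar w_k$ is a positive multiple of $M_k(y_k-y_{k-1})$.

Dilating the positions preserves these properties, so the separations can be arbitrarily large. Take $m=2\lfloor N/8\rfloor$, with alternating types. Put four copies, reflected in the coordinate axes, at $R(\pm1,\pm1)$. Put leftover followers at fixed, well separated positions, and let $R$ be large. By Theorem 1 and Lemma 3, every order with finite asymptotic gain processes some copy in increasing $k$. By symmetry, assume it is the copy at $R(1,1)$.

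Give this copy the commands $U\bar w_k$, and give all other followers zero. Set $\Delta_0=0$. Successively choose the multiple $\Delta_k$ of $M_k(y_k-y_{k-1})$ for which the velocities $v_k=Uw_k+\Delta_k$ satisfy $s_{k,k-1}=0$. By property 2, $\Delta_k$ does not depend on $U$. Let all other followers be at rest.

For large $U$, property 2 gives the remaining constraints within the copy. Property 1 gives those between the copy and the other followers, because $R$ is large. Property 3 gives (4). Thus these velocities are the output of the filter, and

$$\Gamma_N^\infty\ge c\,\|w_{m-1}\|/\max_k\|\bar w_k\|. \tag{10}$$

*Case $\kappa>1$.* Put $p=(1,\chi)$ and $q=(\chi,1)$. Then $Mp=q$, $M'q=p$ and $\|p\|^2=\|q\|^2=\varrho\langle p,q\rangle$. For odd $k$, use type $M$, step $p$ and velocity $w_k=\varrho^kq$. For even $k$, use type $M'$, step $q$ and velocity $w_k=\varrho^kp$. Only $\bar w_0=p$ is a nonzero command.

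At each step, one of $\langle p,w_k\rangle$ and $\langle q,w_k\rangle$ is unchanged, namely the one along that step. The other is multiplied by $\varrho^2$. This proves property 2, and the other properties are immediate. Now (10) gives $c\varrho^{N/4}$.

*Case $\kappa=1$.* Here $M=M'=I$. Rotate the coordinates so that the first axis bisects the quadrant. Define

$$h_0=2,\qquad h_k=h_{k-1}+2/h_{k-1},\qquad w_k=\big(h_k,(-1)^k\big).$$

For $k\ge1$, put $\bar w_k=w_k-w_{k-1}$ and $y_k-y_{k-1}=L_kw_{k-1}$, with $L_k>0$. Properties 1 and 3 hold. The number

$$\langle w_j,w_k-w_j\rangle=h_j(h_k-h_j)+(-1)^{j+k}-1$$

is zero for $k=j+1$ and positive for $k>j+1$. Property 2 follows if the ratios $L_{k+1}/L_k$ are small enough. Finally, $\|\bar w_k\|\le\sqrt5$ and $h_k^2\ge4(k+1)$, so (10) gives $c\sqrt N$. ∎

**Corollary 1.** Given Assumptions 1 and 2, order the followers by increasing distance from a point $o$, and replace the cost by $\|B_k(u_k-\bar u_k)\|^2$. At every safe configuration, the filter is then feasible for all commands, and

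$$\max_k\|v_k\|\le\sqrt N\max_k\|\bar v_k\|+\delta\sum_k\|x_k-o\|.$$

***Proof:*** For $j\prec k$, we have $\langle x_k-x_j,x_k-o\rangle\ge\frac12\|x_k-x_j\|^2\ge\frac12$. Hence the order is outward and $\|g_k\|\le\delta\|x_k-o\|$. The new cost is $\|v_k-\bar v_k\|^2$, so (8) applies with $\chi=1$. ∎

### D. Orders chosen after the attack is seen

The preceding lower bounds assume a common gain and an order fixed before the commands are known. The next theorem removes both restrictions, at the price of a smaller exponent.

**Theorem 4.** Let $M_i=I$ for all $i$, with unconstrained inputs and arbitrary gains $\delta_{ij}>0$. Constraints between followers that do not touch may be kept or omitted. There are absolute constants $c,c'>0$ such that, for all sufficiently large $N$, some safe planar configuration has the following property.

Two specified touching followers are commanded toward each other at speed $U>0$, and all other commands are zero. The centralized filter returns $v=0$. For every order, the sequential filter either is infeasible or returns

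$$\max_k\|v_k\|\ge\min\Big\{2^{c\sqrt N}U,\ c'\min_{i,j}\delta_{ij}\Big\}.$$

***Proof:*** The idea is to build a lattice in which every window must expand at a rate proportional to its own speed.

*Step 1: The configuration.* Identify the plane with $\mathbb C$. Let $\omega=e^{2\pi\mathrm i/3}$, and let $\Lambda=\mathbb Z[\omega]$ be the unit triangular lattice. Its three line directions are $t_1=1$, $t_2=\omega$ and $t_3=\omega^2$. The line through $z$ parallel to $t_i$ has *index* $a_i(z)=\frac2{\sqrt3}\langle z,\mathrm it_i\rangle$. Lattice points correspond to integer triples with $a_1+a_2+a_3=0$. Put $|z|_h=\max_i|a_i(z)|$.

Let $\mathcal T=\{\pm1,\pm(8+3\omega)/7\}$, a set of unit vectors. A *tripod* with center $y\in\Lambda$ and direction $\tau\in\mathcal T$ consists of the points $y+j\omega^i\tau$, for $0\le j\le7$ and $i=0,1,2$. Its three tips, where $j=7$, belong to $\Lambda$. To insert it, delete all lattice points other than its tips that are within distance 1 of its non-tip points. Then add the non-tip points. Each added point touches only its neighbors along the arms.

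For $w\in\mathbb C$, let $p_1\ge p_2\ge p_3$ be its components along the three outward arm directions, and put $\psi_\tau(w)=\min\{p_2,p_1-p_2\}$. This function is positively homogeneous and 2-Lipschitz. We claim that

$$\max_{\tau\in\mathcal T}\psi_\tau(w)\ge c_0\|w\| \tag{11}$$

for some $c_0\in(0,1]$. The argument of $(8+3\omega)/7$ has cosine $13/14$, so it is not a multiple of $\pi/6$. For $w\ne0$, the angle between $w$ and some $\tau\in\mathcal T$ is therefore not a multiple of $\pi/6$. The three components are then distinct and nonzero. Replacing $\tau$ by $-\tau$ if necessary makes the middle one positive. Compactness gives (11).

A *group* consists of four tripods, one for each $\tau\in\mathcal T$, with centers spaced $24\sqrt3$ apart on the imaginary axis. Its centers span less than 125. Insert two groups whose first centers $y_1,y_2$ are at least $1000/c_0$ apart.

Each arm direction is a nonnegative combination of two adjacent lattice directions. The lattice rays from the tip in these two directions contain no deleted point. Indeed, their component along the arm, measured from the center, is at least 7, while that of the tripod's non-tip points is at most 6. The rays also stay more than 13 from every other center, whereas deletions occur within 7 of a center.

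Choose an integer $R$ such that all eight tripods and all deleted points lie in $|z|_h<R$. Put $W=16R$ and $L=2W+1$. Take the lattice points with $|z|_h\le mL+W$. Insert a translate of the eight tripods at every $o\in L\Lambda$ with $|o|_h\le mL$. The *windows* $|z-o|_h\le W$ are disjoint.

This uses $O(m^2)$ followers, so we may take $m\ge c\sqrt N$ and put leftover followers far apart in the plane. The attacked followers are the points $j=3,4$ on one arm in the central window. Their commands are opposite and normal to their common constraint. Hence $v=0$ satisfies the centralized optimality conditions, with multiplier $U$ on that constraint.

Fix any order for which the filter is feasible, and put $V=\max_k\|v_k\|$. There are only finitely many local patterns, so all distances other than 1 exceed 1 by an absolute constant. We may assume $V<c'\min\delta_{ij}$, with $c'$ so small that only touching pairs contribute to (4). All velocities then lie in the plane. By (2),

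> **(M)** Along a straight row of touching followers with direction $t$, the component $\langle t,v\rangle$ is nondecreasing.

Call a lattice line *free* if its index is at distance at least $R$ from $L\mathbb Z$. Free lines contain no deleted points. Let $E_o$ be the largest increase in (M) along the part of a free line inside window $o$. Let $Z_o$ be the set of lattice points of this window that lie on at least two free lines.

*Step 2: A window with small expansion moves almost rigidly.* Center the window at the origin. We claim that some infinitesimal rigid motion $\phi(z)=w+\mathrm i\Omega z$, with $\Omega\in\mathbb R$, satisfies

$$\|v-\phi\|\le CE_o\quad\text{on }Z_o. \tag{12}$$

It suffices to show that a field on $Z_o$ is a rigid motion if its component along each free line is constant on that line. Equivalence of norms on the finite-dimensional quotient by rigid motions then gives (12).

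Write $f_i(a)$ for the constant on the line of direction $t_i$ and index $a$. Since $t_1+t_2+t_3=0$, we have $f_1(a_1)+f_2(a_2)+f_3(a_3)=0$ wherever three free lines meet.

In the triangle $a_1,a_2\ge R$, $a_3\ge-W$, all lattice lines are free. The field is rigid on each unit triangle there, and hence on the whole triangle. Subtract this rigid motion. Then $f_1=f_2=0$ on $[R,15R]$, and $f_3=0$ on $[-16R,-2R]$. The remaining values vanish as follows.

- For $R\le|a|\le4R$, the point $(a,8R,-8R-a)$ gives $f_1(a)=0$. Symmetrically, $f_2(a)=0$.
- For $R\le|a|\le2R$, the point $(a,-2a,a)$ gives $f_3(a)=0$.
- For $2R<|a|\le W$, the number $-a$ is a sum of two free indices of smaller modulus. Induction gives $f_i(a)=0$ for all $i$.

Every point of $Z_o$ now has two independent zero components, which proves (12). The argument also shows that every free line meeting the window meets $Z_o$.

*Step 3: The tripods follow the rigid motion.* Every lattice point with $|z|_h=2R$ belongs to $Z_o$, since at most one of its indices has modulus below $R$. Both rays from each tip reach such a point.

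The field $v-\phi$ also satisfies (M). By (12), its component along each ray at the tip is at most $CE_o$. The same is therefore true of its outward component along the arm, first at the tip and then, by (M), at every point of the arm. At the center, the three outward components sum to zero, so each is at least $-CE_o$. Applying (M) again, we obtain

$$\big|\langle\tau',v_k\rangle-\langle\tau',\phi(y)\rangle\big|\le CE_o \tag{13}$$

for every follower $k$ on an arm with center $y$ and direction $\tau'$, including the center itself.

*Step 4: Priorities force expansion.* Consider a tripod, and let $p_1\ge p_2\ge p_3$ be the components of $\phi(y)$. If $p_2$ exceeds the bound in (13), then on two arms the follower next to the center moves outward. Each of these followers has command zero and only two contacts. By (4), the center must precede both of them.

The center thus has at most one touching predecessor, and its velocity is parallel to the third arm. Its components along the first two arms are equal, so (13) gives $p_1-p_2\le CE_o$. In all cases, $\psi_\tau(\phi(y))\le CE_o$.

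Apply (11) to each group and use the Lipschitz bound. This gives

$$c_0\|\phi(y_g)\|\le CE_o+250|\Omega|,\qquad g=1,2.$$

On the other hand, $(1000/c_0)|\Omega|\le\|\phi(y_1)-\phi(y_2)\|$. Together these inequalities give $|\Omega|\le CE_o$, and then $\|\phi\|\le CE_o$ throughout the window. By (12),

$$\|v\|\le CE_o\quad\text{on }Z_o. \tag{14}$$

By (13), the velocity components along the arms are also at most $CE_o$ in modulus.

The earlier of the two attacked followers can be corrected only by its other neighbor, which pushes it in the direction of its command. Its component in that direction is therefore at least $U$. Hence $E_0\ge cU$ in the central window.

*Step 5: The expansion grows geometrically.* Put $S_r=\sum_{|o|_h\le rL}E_o$, and let $0\le r<m$. Consider a free line that meets a window counted in $S_r$. The windows it meets have their centers on one parallel line of $L\Lambda$. Two of them, $o'$ and $o''$, satisfy $|o'|_h=|o''|_h=(r+1)L$ and enclose all the counted ones.

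By (M) and (14), the increases along this line in the counted windows sum to at most $C(E_{o'}+E_{o''})$. Each window meets at most $3L$ lattice lines. Summing over the free lines gives

$$S_r\le C(S_{r+1}-S_r).$$

Thus $S_m\ge(1+1/C)^mcU$. Since $E_o\le2V$, we also have $S_m\le Cm^2V$. With $m\ge c\sqrt N$, the theorem follows. ∎

## IV. Numerical Example

The following values are computed in closed form. Consider the first two input matrices simulated in [1],

$$B_1=I_3,\qquad B_2=\begin{bmatrix}0.5&1&0\\1&0.5&0\\0&0&1\end{bmatrix}.$$

The eigenvalues of $B_2B_2^\top$ are $9/4$, $1/4$ and $1$. Hence $\kappa=9$ and $\varrho=2/\sqrt3$.

Start with a follower of type 1. Alternately append a follower of type 2 with displacement $(2,-1,0)$ and a follower of type 1 with displacement $(1,0,0)$. Number them so that the backward order of [1] follows this column. The order is outward, so every QP is feasible.

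Command the first follower to move with velocity $U(1,0,0)$, and give the others zero. This is the relay of Theorem 3 in the original coordinates. As $U\to\infty$, the applied velocities divided by $U$ tend to

$$(1,0,0),\quad(\tfrac43,\tfrac23,0),\quad(\tfrac43,0,0),\quad(\tfrac{16}9,\tfrac89,0),\quad(\tfrac{16}9,0,0),\ \dots$$

With 49 followers, the last moves $(4/3)^{24}\approx997$ times as fast as the attacked one, at any dilation of the column. For the same command, the centralized filter keeps every speed at most $1.5U$. With the cost of Corollary 1 and the same order, (8) bounds the asymptotic gain by $\sqrt{49}=7$ for all commands.

## V. Conclusion

For fully actuated followers without input limits and with a common barrier gain, reordering makes the sequential SAAR filter feasible for all commands, but its best worst-case gain is $2^{\Theta(N)}$. For large attacks on two equally numerous types, exponential growth occurs exactly when their input metrics are not proportional, and a change of QP cost removes it. For identical single integrators, even an order chosen with knowledge of the attack cannot avoid amplifying some small commands by $2^{\Omega(\sqrt N)}$.

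These results concern the filter at a given state and do not establish a closed-loop containment bound. For orders that may depend on the commands, the optimal exponent between $\sqrt N$ and $N$ remains open.
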